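# Threshold Random Linkage: a Coupon-Collector Lower Bound on Tilted Periodic Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locatelli and Schoen showed that Simple Linkage, which never reconsiders a sample point, reproduces most decisions of Multi Level Single Linkage (MLSL). They asked for the best algorithm in the family to which it belongs. We bound what this family can achieve on periodic objectives with a linear tilt, in fixed dimension, having $m\to\infty$ nondegenerate local optima whose regions of attraction are equal cubes. We assume that the thresholds do not depend on $m$, satisfy two monotonicity conditions, and make the probability of starting a search vanish.

For any prescribed sample size, such an algorithm finds asymptotically no more optima than pure Multistart with the same expected number of local searches. To find them all it needs at least $(1-o(1))m\log m$ searches. MLSL, with zero tolerance on function values, finds them all with high probability using $O(m)$ searches and $O(m\log m)$ sample points. Simple Linkage with $\sigma>1$ and zero tolerance needs order $m^2\log m$ points, with a Fréchet limit law, and a positive tolerance cannot reduce this number.

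**Key words:** Simple Linkage, Multi Level Single Linkage, Multistart, lower bounds, records

## Introduction and basic definitions

Let $f$ be a function to be maximized on $[0,1]^d$, and let $X_1,X_2,\dots$ be independent uniform points of the cube. The methods considered here select some of these points and run a local search from each. We compare them by the number of local optima they find. Lebesgue measure is denoted by $\mu$, the open Euclidean ball by $B(y,r)$, and the volume of the unit ball by $\omega$.

### Threshold Random Linkage

A Threshold Random Linkage (TRL) algorithm has thresholds $\alpha_i$ and a tolerance $\epsilon\ge0$. It starts a search from $X_i$ at step $i$ unless

$$\|X_j-X_i\|<\alpha_i\quad\text{and}\quad f(X_j)+\epsilon\ge f(X_i)\qquad\text{for some }j<i.\tag{1}$$

Put $\lambda_i=\omega i\alpha_i^d$. Simple Linkage (SL) is the case $\lambda_i=\sigma\log i$. Locatelli and Schoen (1996) take $\epsilon>0$. In their setting the probability of a start tends to zero exactly when $\lambda_i\to\infty$, and SL with $\sigma>1$ makes a finite expected number of searches.

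We call the thresholds *regular* if:

- $\alpha_i>0$ for $i\ge2$, and $\lambda_i\to\infty$;
- for some $\gamma>0$, the sequence $\lambda_i$ is eventually non-decreasing and $i^\gamma\alpha_i^d$ is eventually non-increasing.

This covers SL for every $\sigma>0$. It also covers sequences such as $\lambda_i=\sqrt i$ or $\lambda_i=\log\log(i+1)$.

### Multi Level Single Linkage and Multistart

MLSL (Rinnooy Kan and Timmer, 1987) has a batch size $N$ and uses the thresholds of SL with a parameter $\sigma_M$. At each epoch $j=N,2N,\dots$ it examines all the unused points among $X_1,\dots,X_j$. It starts a search from each one that has no better point of this sample at distance less than $\alpha_j$. As in its original form, it has tolerance $\epsilon=0$. Multistart starts a search from every point.

Locatelli and Schoen (1996) compare SL with a version of MLSL having positive tolerance. For fixed $f$ and $i\to\infty$, they bound from below the probability that SL takes the same decision on $X_i$ as MLSL. They conclude that SL can serve as a simulator of MLSL, and leave open the tuning of $\sigma$ and the choice of the best member of the family. Subsequent work treats a wider acceptance/rejection family (Locatelli and Schoen, 1999), quasi-random samples (Schoen, 1998) and a non-monotonic MLSL (Locatelli, 1998). We know of no earlier lower bound on the effort that TRL needs to find the optima.

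### The test problems

Let $C=(0,1)^d$. The sets $C+l$, $l\in\mathbb Z^d$, are called *cells*. We fix $F\in C^2(\mathbb R^d)$ such that:

- $F(y+l)=F(y)+\langle b,l\rangle$ for all $l\in\mathbb Z^d$, where $b\neq0$;
- all stationary points are nondegenerate, $F$ has a unique maximizer $z$ on $\bar C$, this point lies in $C$, and the local maxima of $F$ are exactly the points $z+l$;
- a local search started in $C+l$ ends at $z+l$.

An example, with gradient flow as the local search, is

$$F(y)=\sum_{j=1}^d\Big(\pi y_j+\sin\big(2\pi(y_j-\tfrac13)\big)\Big).$$

The objective is $f(x)=F(kx)$. The integer $k$ tends to infinity while $d$, $F$, $\epsilon$, $N$ and the thresholds stay fixed. We rescale the domain to $\Omega=[0,k]^d$, of volume $M=k^d$. The thresholds become $r_i=k\alpha_i$, so that

$$\omega r_i^d=M\lambda_i/i.\tag{2}$$

As is customary, searches near the boundary are suppressed: no method starts one in the outermost layer of cells. This leaves $m=(k-2)^d\sim M$ *inner* cells, each with one optimum. We write:

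- $ms_n$ for the expected number of searches in the first $n$ steps;
- $Q_n$ for the number of inner optima that these searches have not found;
- $T=\min\{n:Q_n=0\}$.

Multistart is here a coupon collector. After $sm$ searches it leaves $m(1-1/m)^{sm}\approx me^{-s}$ optima on average, and it needs about $m\log m$ searches to find them all.

Let $\rho=\inf\{\|w-z\|:F(w)>F(z)\}$ be the distance from an optimum to higher ground. One of the optima at distance $1$ from $z$ is higher than $z$, so $0<\rho<1$.

For fixed $r>0$ let $n(r)=\max\{i:r_i\ge r\}$. For regular thresholds and large $k$, we have $r_i\geq r$ whenever $2\le i\le n(r)$. Moreover,

$$n(r)/M\to\infty,\qquad n(r')\le (r/r')^{d/\gamma}\,(n(r)+1)\quad\text{for }r'<r.\tag{3}$$

The first relation follows from (2) at $i=n(r)+1$, and the second from the monotonicity of $i^\gamma\alpha_i^d$. For SL, $n(r)\sim(\rho/r)^dn_*(\sigma)$, where

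$$n_*(\sigma)=\frac{\sigma\, m\log m}{\omega\rho^d}.$$

## 1. Theoretical comparison of the numbers of local searches

The first theorem shows that regular TRL algorithms save no searches over Multistart on these problems. The second shows that MLSL does save searches.

THEOREM 1. *Consider a TRL algorithm with regular thresholds and any $\epsilon\ge0$. Fix $\delta,\eta>0$, and let $n=n_k\le\infty$ be deterministic with $s_n\le(1-\delta)\log m$. Then*

$$P\Big(Q_n\ge m\,e^{-s_n-\eta(1+s_n)}\Big)\to1 .$$

*In particular, if a deterministic sample size $n$ keeps $P(Q_n=0)$ bounded away from zero, then the expected number of searches is at least $(1-o(1))m\log m$.*

THEOREM 2. *Consider MLSL with any $N$ and $\sigma_M>0$. Fix $x>1$ and let $n=\lfloor xn_*(\sigma_M)\rfloor$. Then*

$$s_n\le1+\log x+o(1),\qquad E\,Q_n=o(m).$$

*If $x$ is a sufficiently large constant, then $P(Q_n=0)\to1$.*

Thus, with just over $m$ searches, MLSL finds almost every optimum, while a regular TRL algorithm finds at most about 63% of them.

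The reason is easiest to see for SL with $\epsilon=0$. Until about step $n_*$, points near an optimum are rejected because higher ground is within reach. Afterwards they are accepted only if they set a record in their cell. By the classical calculation for records (Rényi, 1962), this happens at step $i$ with probability about $1/i$. An excellent point that arrives too early is therefore rejected, and then blocks its successors for a long time. MLSL returns to that point, at the price of one search per cell. The main work in Theorem 1 is to show that searches started elsewhere in the cell cannot repair this more efficiently than random starts would.

We need some notation, which is carried from $C$ to the other cells by translation. Put

$$U(y,r)=\{w\in B(y,r):F(w)+\epsilon\ge F(y)\},\qquad V(y,r)=\mu(U(y,r)).$$

For $y\in C$ put

$$H(y)=\{w\in C:F(w)\ge F(y)\},\qquad u(y)=\mu(H(y)).$$

The level sets of $F$ are null, so $u$ is uniformly distributed on $[0,1]$ under Lebesgue measure on $C$. By Lemma 4(i) in the Appendix, we can fix $c_0\in(0,1/2]$ such that

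$$K(a):=\{y\in C:u(y)\le c_0a^d\}\subset B(z,a/2)\qquad(0<a\le1).$$

If $\epsilon=0$, set $\chi=1$ and $D(a)=C\setminus K(a)$. If $\epsilon>0$, set $\chi=0$ and $D(a)=C$.

When $r_i\le1$, the probability that step $i$ of TRL starts a search in a given inner cell is

$$p_i=\frac1M\int_C\Big(1-\frac{V(y,r_i)}M\Big)^{i-1}dy.\tag{4}$$

Let $w_i$ be the same expression with the integral restricted to $D(r_i/2)$.

For $R\ge3\sqrt d$, let $G_R=\{w\in B(z,R):F(w)>F(z)\}$. A cell $C+l$ is *deep* if $B(z+l,R)\subset\Omega$. Deep cells are inner, and for fixed $R$ there are $(1-o(1))m$ of them.

The letter $c$ denotes positive constants independent of $k$ and $n$. They may depend on $\eta$, but the constant implied in $O(\eta)$ does not.

*Proof of Theorem 1.* It suffices to prove the bound for small $\eta$, with $O(\eta)$ in place of $\eta$. Put

$$n_0=n(\rho+\eta),\qquad n_1=n(\rho-\eta).$$

By (3), $n_1/n_0=1+O(\eta)$ for large $k$. Suppose first that $n_1\le n<\infty$. All error terms below are uniform in $n$.

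*Continuous time.* Let $\Pi$ be a Poisson process of unit intensity on $\mathbb R^d\times(0,\infty)$. We obtain the sample by listing its points over $\Omega$ in order of time, as $(X_j,\tau_j)$. Then $M\tau_j$ is a sum of $j$ independent standard exponentials. By Chernoff's bound, the event

$$\mathcal E=\{|M\tau_j-j|\le j^{2/3}\text{ for all }j\ge\sqrt M\}$$

has probability $1-o(m^{-2})$.

Take $R$ and $\Lambda$ from Lemma 7. Write $v_i=(i+i^{2/3})/M$ and $i'=\lceil i+3i^{2/3}\rceil$. Put $t_0=(1-\eta)n_0/M$ and $t_1=v_n$, and for $\Lambda<t\le t_1$ define

$$a(t)=\min(1,r_{i'})\qquad\text{when }v_{i-1}<t\le v_i .$$

For large $k$ we have $\Lambda<t_0\le t_1$, the function $a$ is non-increasing, and $a(t_0)\ge\rho+\eta$. Also $ta(t)^d\ge\Lambda$, by (2) and $\lambda_i\to\infty$. Hence Lemma 7 applies. It bounds the probability that a cell is *screened*, which for $C$ means:

- (S1) during $(0,\eta]$, no point of $\Pi$ falls in $C$ and at least one falls in $G_R$;
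- (S2) every point $(y,t)\in\Pi$ with $y\in C$ and $\Lambda<t\le t_1$ is preceded by a point in $U(y,a(t))$.

On $\mathcal E$, a screened deep cell receives no search in the first $n$ steps. To see this, let $X_j$ lie in the cell with $j\le n$, so that $\tau_j\le t_1$.

- If $\tau_j\le\Lambda$, then $2\le j\le2\Lambda M$, and $r_j\ge2R$ by (3). The point given by (S1) causes $X_j$ to be rejected.
- If $\tau_j>\Lambda$ and $\tau_j\in(v_{i-1},v_i]$, then $j\geq\sqrt M$ and $j-j^{2/3}\le i+i^{2/3}$. Thus $j\le i'$ and $r_j\ge a(\tau_j)$, and $X_j$ is rejected by (S2).

*The integral in Lemma 7.* We compare

$$W=\int_{t_0}^{t_1}\!\!\int_{D(a(t))}e^{-tV(y,a(t))}\,dy\,dt\qquad\text{with}\qquad L=\sum_{n_1<i\le n}w_i .$$

On the interval $(v_{i-1},v_i]$, of length $(1+o(1))/M$, we have $t\ge i/M$. The monotonicity of $\lambda_i$ gives $r_{i'}^d\ge(i/i')r_i^d\ge r_i^d/2$.

By Lemma 4(ii), the indices $i\le n_1$ contribute at most $\int_{t_0}^\infty e^{-ct}dt=o(1)$ to $W$. By the same lemma, the indices $i>n_1$ with $\lambda_i>i^{1/4}$ contribute at most $\frac2M\sum_ie^{-ci^{1/4}}=o(1)$.

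For the remaining indices,

$$\frac iM\big(V(y,r_i)-V(y,r_{i'})\big)\le\lambda_i\Big(1-\frac i{i'}\Big)=O(i^{-1/12}),\qquad i\Big(\frac{V(y,r_i)}M\Big)^2\le i^{-1/2}.$$

Therefore $e^{-tV(y,r_{i'})}\le(1+o(1))(1-V(y,r_i)/M)^{i-1}$. Since $D(r_{i'})\subset D(r_i/2)$, we conclude that $W\le(1+o(1))L+o(1)$. Lemma 7 now gives, for large $k$,

$$P(\text{a given cell is screened})\ge\Big(\frac{n_1}n\Big)^{\chi}\exp\big(-L-O(\eta)(1+L)\big).\tag{5}$$

*Counting screened cells.* By Lemma 5(i),

$$s_n\ge\sum_{n_1<i\le n}p_i\ge L+(1-o(1))\,\chi\log(n/n_1)-o(1).\tag{6}$$

So the probability in (5) is at least $\exp(-s_n-O(\eta)(1+s_n))$. If $\eta$ is small in terms of $\delta$, the expected number of screened deep cells is at least $m^{\delta/2}$.

Whether $C+l$ is screened depends only on the points over $B(z+l,R)$. The variance of the number of screened deep cells is therefore at most a constant times its mean. By Chebyshev's inequality, this number is at least $1-\eta$ times its mean with probability tending to one. On $\mathcal E$ it is a lower bound for $Q_n$.

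If $n<n_1$, use $Q_n\ge Q_{n_1}$ and apply (5) at $n_1$, where $L=0$. The case $n=\infty$ follows from the uniformity in $n$, because $Q_n$ decreases to $Q_\infty$ and $s_n\le s_\infty$. ∎

*Proof of Theorem 2.* Here $r_j$ denotes the rescaled threshold of MLSL. At the last epoch $j\le n$ we have $r_j\to\rho x^{-1/d}$. Fix $r\in(\rho x^{-1/d},\rho)$. By Lemma 4(iii), if an inner cell contains a sample point with $u\le c(r)$ at that epoch, then a search has been started from its best point. Hence

$$E\,Q_n\le me^{-c(r)j/M}=o(m).$$

A single $r$ serves for all $x\ge2$, and $j/M\sim x\sigma_M\log m/(\omega\rho^d)$. The bound is therefore $o(1)$ when $x$ is large.

To count the searches, let $n_0=n(\rho+\eta)$ with $\eta$ small.

*Epochs up to $n_0$.* Epoch $1$, if there is one, gives at most one search. Group the others into ranges $J\le j<2J$, with $J=2,4,8,\dots$. A point started in such a range has index below $2J$. By Lemma 4(iii), the other points among the first $J$ must avoid a set of volume at least $c$. The range thus contributes at most $2Je^{-c(J-1)/M}$ expected searches.

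For a large constant $A$, the ranges with $J\le M/A$ or $J\ge AM$ contribute $O(M/A)$ in total. There are boundedly many other ranges, and in them the thresholds tend to infinity. For any fixed $R$, each contributes at most

$$2J\big(e^{-\mu(G_R)(J-1)/M}+o(1)\big),$$

where the term $o(1)$ accounts for cells that are not deep. Let $k$, then $R$, then $A$ tend to infinity. By Lemma 4(iv), the epochs up to $n_0$ contribute $o(m)$.

*Epochs in $(n_0,n]$.* All thresholds are now at least $a=\rho x^{-1/d}/2$. By Lemma 4(ii), the expected number of starts in the translates of $D(a)$ is at most $ne^{-c(n_0-1)/M}=o(m)$.

If $y\in K(a)$, then $H(y)\subset K(a)\subset B(y,a)$. A start from $y$ therefore requires $y$ to be the best point of its cell. Either $y$ was already the best at step $n_0$, or it set a record in its cell at some step $i\in(n_0,n]$. For a given cell, a record at step $i$ has probability at most $1/i$. Thus

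$$s_n\le1+\log(n/n_0)+o(1).$$

Since $n/n_0\to x(1+\eta/\rho)^d$, letting $\eta\to0$ completes the proof. ∎

These results also bear on finding a global optimum. Suppose that the local search is gradient flow. Choose an inner cell at random, and on its small cap $\{u<\vartheta\}$ compose $F$ with an increasing function that makes this peak the global maximum. The regions of attraction do not change. The first $n$ decisions change only if the cap is sampled, which has probability at most $n\vartheta/M$. Up to this error, a search finds the global optimum with probability $1-E\,Q_n/m$.

## 2. The sample size required by Simple Linkage

By Theorem 2, MLSL finds all the optima with $O(m\log m)$ points. We now determine the corresponding sample size for SL, for every $\sigma$.

THEOREM 3. *Consider SL with $\epsilon=0$.*

*(a) Let $\sigma>1$, fix $x>0$, and put $n=\lfloor x\,m\,n_*(\sigma)\rfloor$. Then*

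$$P(T\le n)\to e^{-1/x}\qquad\text{and}\qquad s_n\sim\log m .$$

*(b) If $0<\sigma\le1$, then $\log T/\log m\to2/(2-\sigma)$ in probability.*

*On the same sample, a positive tolerance cannot decrease $T$.*

Part (a) also shows that the constant in the bound $m\log m$ of Theorem 1 is attained within the family.

*Proof.* The last assertion is immediate from (1).

(a) Apply Lemma 5(ii) with $1/2<\sigma'<\min(1,\sigma/2)$. Since $n=O(m^2\log m)$, it gives $s_n\le(1+o(1))\log m$, and $L=o(1)$ in (5). The matching lower bound on $s_n$ is (6). Summing (5) over the deep cells gives

$$E\,Q_n\ge(1-O(\eta))\,mn_1/n-o(1),\qquad\text{where}\quad \frac{mn_1}{n}\to\frac1x\Big(\frac\rho{\rho-\eta}\Big)^d.$$

Let $Y$ count the inner cells whose best point among $X_1,\dots,X_n$ has index at most $n_1$. By exchangeability, $EY\le mn_1/n$.

Let $\mathcal G$ be the event that every inner cell contains one of these $n$ points with $u\le c(\rho-\eta)$, the constant of Lemma 4(iii). Its complement has probability at most $me^{-cn/M}=o(m^{-2})$. On $\mathcal G$, a best point with index above $n_1$ is accepted, so $Q_n\le Y$. Both variables are integers, and hence

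$$P(Q_n\ne Y)\le P(\mathcal G^c)+E\big[(Y-Q_n)1_{\mathcal G}\big]\le O(\eta)/x+o(1).$$

The event $\mathcal G$ is invariant under permutations of the sample. Given $\mathcal G$, the indices of the $m$ best points therefore form a uniform $m$-subset of $\{1,\dots,n\}$, and

$$P(Y=0\mid\mathcal G)=\prod_{j=0}^{m-1}\Big(1-\frac{n_1}{n-j}\Big)=e^{-mn_1/n}+o(1).$$

Letting $\eta\to0$ proves (a).

(b) Put $n=\lfloor m^\theta\rfloor$. Suppose that $1<\theta<2/(2-\sigma)$. Lemma 5(ii), with $\sigma'$ close to $\sigma/2$, gives $s_n\le(\theta-1)\log m+O(1)$. As $\theta<2$, Theorem 1 shows that $Q_n\to\infty$ in probability.

Now suppose that $\theta>2/(2-\sigma)$. We use $\Pi$ and $\mathcal E$ from the proof of Theorem 1, and set

$$I=\big((1-2\eta)n/M,\ (1-\eta)n/M\big],\qquad r=r_{\lfloor(1-3\eta)n\rfloor}.$$

On $\mathcal E$, the points arriving during $I$ have indices at most $n$ and thresholds at most $r$. Also $r\to0$.

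Fix a closed ball in $C$ containing no stationary point. In it choose at least $cr^{-d}$ centres at mutual distances at least $4r$. Around each centre take a ball $\Delta$ with $\mu(\Delta)|I|=1$. Its radius is less than $r$ for large $k$, by (2).

Consider the event that $\Delta\times I$ contains exactly one point of $\Pi$, located at $y$ say, and that no other point falls in $U(y,r)$ before time $n/M$. By Lemma 4(v), this event has probability at least

$$e^{-1}\exp\Big(-\frac nM\sup_{y\in\Delta}V(y,r)\Big)\ge n^{-\sigma/2-O(\eta)}.$$

The events for different centres depend on disjoint balls of radius $2r$, so they are independent. On $\mathcal E$, each of them produces a search in the cell. The probability that none occurs in a given inner cell is at most

$$\exp\Big(-\frac{c\,n^{1-\sigma/2-O(\eta)}}{M\log n}\Big),$$

which is $o(1/m)$ for small $\eta$. A union bound gives $P(T\le n)\to1$. ∎

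The nearly quadratic lower bound holds without regularity. Suppose that a TRL algorithm has $\liminf\lambda_i/\log i\ge1$, and take any $\sigma<1$. After a fixed number of steps, its starts are among those of SL with parameter $\sigma$ and $\epsilon=0$. The first half of the proof of (b) leaves an unbounded number of optima undiscovered. Hence $P(T>m^{2-\eta})\to1$ for every $\eta>0$.

## Conclusions

The agreement between individual decisions proved by Locatelli and Schoen does not extend to equal efficiency of SL and the original MLSL. On the problems studied here, the costs of finding all optima have the following orders, with $\epsilon=0$.

| Method | Local searches | Sample points |
|---|---|---|
| Multistart | $m\log m$ | $m\log m$ |
| MLSL | $O(m)$ | $O(m\log m)$ |
| SL, $\sigma>1$ | $m\log m$ | $m^2\log m$ |

No regular choice of thresholds, and no fixed tolerance, removes the factor $\log m$ from the number of searches of TRL.

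The comparison with Multistart uses regions of attraction of equal volume, and says nothing against TRL when these volumes differ greatly. Theorem 1 also leaves aside randomized acceptance, thresholds tuned to the problem, and data-dependent stopping rules.

## Appendix

LEMMA 4.

*(i) On $C$, $u(y)$ lies between two positive constant multiples of $\|y-z\|^d$.*

*(ii) There is $\kappa\in(0,1)$ such that $U(y,a)$ contains a ball of radius $\kappa a$ whenever $0<a\le1$ and $y\in D(a)$.*

*(iii) For each positive $r\ne\rho$ there is $c(r)\in(0,1)$ with the following property. If $r>\rho$, then $U(y,r)$ contains a ball of radius $c(r)$ for every $y\in C$. If $r<\rho$ and $\epsilon=0$, then $U(y,r)\subset H(y)$ whenever $u(y)\le c(r)$.*

*(iv) $\mu(G_R)\to\infty$ as $R\to\infty$.*

*(v) Let $\epsilon=0$ and $\eta>0$. There is $A$ such that $|V(y,a)/(\omega a^d)-1/2|\le\eta$ whenever $y$ is at distance at least $Aa$ from every stationary point.*

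*Proof.* (i) The maximizer $z$ on $\bar C$ is unique, interior and nondegenerate. Thus $F(z)-F(y)$ is of exact order $\|y-z\|^2$ on $\bar C$. It follows that $H(y)$ lies between two balls centred at $z$ with radii proportional to $\|y-z\|$.

(ii) If $\epsilon>0$, this holds because $F$ is Lipschitz. Let $\epsilon=0$, and suppose that $y_j\in D(a_j)$ while the largest ball in $U(y_j,a_j)$ has radius $o(a_j)$. By (i), $\|y_j-z\|\ge ca_j$. Pass to a subsequence with $y_j\to y\in\bar C$ and $a_j\to a$.

If $a>0$, then $y\ne z$, so $y$ is not a local maximum. Hence $F>F(y)$ on some closed ball inside $B(y,a)$. That ball lies in $U(y_j,a_j)$ for large $j$, a contradiction.

If $a=0$, then along a further subsequence, uniformly for $\|h\|\le1$,

$$\frac{F(y_j+a_jh)-F(y_j)}{a_j\|\nabla F(y_j)\|+a_j^2}\longrightarrow\langle g,h\rangle+\frac{1-\|g\|}2\,h^{\mathsf T}\nabla^2F(y)h$$

for some vector $g$ with $\|g\|\le1$. If $g\ne0$, the limit is positive somewhere in the open unit ball.

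If $g=0$, then $\|\nabla F(y_j)\|=o(a_j)$. So $y$ is stationary, and nondegeneracy gives $\|y_j-y\|=o(a_j)$. This forces $y\ne z$. The Hessian at $y$ then has a positive eigenvalue, and the limit is again positive somewhere. In both cases $U(y_j,a_j)$ contains a ball of radius $ca_j$ for large $j$, a contradiction.

(iii) If $r>\rho$, every $y\in\bar C$, including $z$, has a strictly higher point in $B(y,r)$. The compactness argument used above for $a>0$ applies.

If $r<\rho$, choose $r'\in(r,\rho)$. A point $w\neq z$ of $B(z,\rho)$ with $F(w)=F(z)$ would be a local maximum, which is impossible since $\rho<1$. Hence $F\le F(z)-c$ on the compact set $\bar B(z,r')\setminus C$. When $y$ is close enough to $z$, this gives $U(y,r)\subset C$, and so $U(y,r)\subset H(y)$. Now apply (i).

(iv) Choose a signed coordinate vector $e$ with $\langle b,e\rangle>0$. Then $F>F(z)$ on a small ball around $z+e$ and on its translates by $e,2e,\dots$.

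(v) By nondegeneracy and periodicity, $\|\nabla F(y)\|\ge cAa$, and the Hessian is bounded. By Taylor's formula, $U(y,a)$ differs from a half-ball only inside a slab of width $O(a/A)$. ∎

LEMMA 5. *Let the thresholds be regular.*

*(i) If $r_i\le1$, then $p_i-w_i\le\chi/i$. For fixed $r<\rho$, we have $p_i-w_i\ge(1-o(1))\chi/i$ uniformly in $i>n(r)$.*

*(ii) For SL with $\epsilon=0$, any fixed $0<\sigma'<\min(1,\sigma/2)$, and $n\ge M$,*

$$\sum_{n(1)<i\le n}w_i=O\Big(\frac{n^{1-\sigma'}}M\Big)+o(1),\qquad s_n\le\log\frac nM+O\Big(1+\frac{n^{1-\sigma'}}M\Big).$$

*Proof.* (i) If $\epsilon>0$, then $p_i=w_i$. Otherwise $p_i-w_i$ is the part of (4) coming from $K(r_i/2)$. On this set $H(y)\subset U(y,r_i)$, so

$$p_i-w_i\le\frac1M\int_0^1(1-u/M)^{i-1}du\le\frac1i.$$

For $i>n(r)$ put $h=\min(c(r),c_0(r_i/2)^d)$. Lemma 4(iii) gives $V(y,r_i)\le u(y)$ when $u(y)\le h$. Hence $p_i-w_i\ge(1-e^{-ih/M})/i$. By (2) and (3), $ih/M\to\infty$ uniformly.

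(ii) By Lemma 4(v), $iV(y,r_i)/M\ge\sigma'\log i$ outside a subset of $C$ of measure $O(r_i^d)$. By Lemma 4(ii), $iV(y,r_i)/M\ge c\log i$ throughout $D(r_i/2)$. Therefore

$$w_i=O\big(i^{-\sigma'}/M+i^{-1-c}\log i\big),$$

which gives the first estimate. By Lemma 4(iii), the steps $i\le n(1)$ contribute at most $M^{-1}\sum_ie^{-c(i-1)/M}=O(1)$ to $s_n$. Part (i) now gives the second estimate. ∎

The remaining lemmas use two standard facts about a Poisson process $\Pi$ of unit intensity (Last and Penrose, 2017, Theorems 4.1 and 20.4). The Mecke equation states that

$$E\sum_{\xi\in\Pi}g(\xi,\Pi)=\int E\,g(\xi,\Pi\cup\{\xi\})\,d\xi$$

for measurable $g\ge0$. The Harris inequality states that two events preserved by adding points are non-negatively correlated.

Lemma 6 is a Poisson form of the lopsided local lemma of Erdős and Spencer (1991), and its proof adapts the usual induction. A continuum local lemma for processes with finite range of dependence was given by Hofer-Temmel (2017).

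LEMMA 6. *Let $\Pi$ be a Poisson process of unit intensity on a bounded Borel set $\mathcal X\subset\mathbb R^{d+1}$, and let $\mathcal D\subset\mathcal X$ be Borel. Assign to each $\xi\in\mathcal D$, in a jointly measurable way, a set $S(\xi)\subset\mathcal X\setminus\{\xi\}$. Call $\xi\in\Pi\cap\mathcal D$ exposed if $\Pi\cap S(\xi)=\emptyset$. Put*

$$\nu(d\xi)=e^{-\mu(S(\xi))}d\xi,\qquad\Gamma(\xi)=\{\zeta\in\mathcal D:\zeta\in S(\xi)\text{ or }\xi\in S(\zeta)\}.$$

*If $0<\eta\le1/5$ and $\nu(\Gamma(\xi))\le\eta$ for all $\xi\in\mathcal D$, then*

$$P(\text{no point is exposed})\ge e^{-(1+2\eta)\nu(\mathcal D)}.$$

*Proof.* For $\mathcal A\subset\mathcal D$, let $Z(\mathcal A)$ be the probability that $\mathcal A$ contains no exposed point. Adding $\xi$ does not affect the exposure of points in $\mathcal A\setminus\Gamma(\xi)$. Deleting the points of $S(\xi)$ removes no point of $\mathcal A\setminus\Gamma(\xi)$ and can only expose more of them. The Mecke equation therefore gives, for $\mathcal B\subset\mathcal D$,

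$$Z(\mathcal A)-Z(\mathcal A\cup\mathcal B)\le\int_{\mathcal B}Z(\mathcal A\setminus\Gamma(\xi))\,\nu(d\xi).\tag{7}$$

Let $\theta=1+2\eta$, so that $\theta(1-\theta\eta)\ge1$. Let $h=\eta/J$ with $J$ a positive integer. We claim that

$$Z(\mathcal A\cup\mathcal B)\ge(1-\theta h)Z(\mathcal A)\qquad\text{whenever }\nu(\mathcal B)\le h.$$

We argue by induction on $\lfloor\nu(\mathcal A)/h\rfloor$. By (7), it suffices to show that $Z(\mathcal A\setminus\Gamma(\xi))\le\theta Z(\mathcal A)$.

If $\nu(\mathcal A)\le\eta$, Markov's inequality gives $Z(\mathcal A)\ge1-\eta\ge1/\theta$, as required. Otherwise, since $\nu$ has no atoms, we can choose $\mathcal A'$ with $\mathcal A\cap\Gamma(\xi)\subset\mathcal A'\subset\mathcal A$ and $\nu(\mathcal A')=\eta$. Split $\mathcal A'$ into $J$ parts of measure $h$, and add them successively to $\mathcal A\setminus\mathcal A'$. The induction hypothesis applies at each addition, so

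$$Z(\mathcal A)\ge(1-\theta h)^JZ(\mathcal A\setminus\mathcal A')\ge(1-\theta\eta)Z(\mathcal A\setminus\Gamma(\xi)).$$

This proves the claim. It follows that $Z(\mathcal D)\ge(1-\theta h)^{\lceil\nu(\mathcal D)/h\rceil}$, and we let $J\to\infty$. ∎

LEMMA 7. *For every sufficiently small $\eta>0$ there are $R\ge3\sqrt d$ and $\Lambda\ge2$ with the following property. Let $\Lambda<t_0\le t_1<\infty$. Let $a:(\Lambda,t_1]\to(0,1]$ be non-increasing, with $ta(t)^d\ge\Lambda$ and $a(t_0)\ge\rho+\eta$. Put*

$$W=\int_{t_0}^{t_1}\!\!\int_{D(a(t))}e^{-tV(y,a(t))}\,dy\,dt.$$

*Then a Poisson process of unit intensity on $\mathbb R^d\times(0,\infty)$ satisfies (S1) and (S2) with probability at least*

$$(t_0/t_1)^\chi\exp\big(-W-O(\eta)(1+W)\big).$$

*Proof.* The sets $C$ and $G_R$ are disjoint. By Lemma 4(iv), we can choose $R$ so that (S1) has probability at least $e^{-2\eta}$. We shall obtain (S2) using only points later than $\eta$, which are independent of (S1).

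Put $\ell=2\log(1/\eta)$ and $t_2=A(1+W)$. The constant $A\ge1$ is fixed in Step 3, independently of $\Lambda$. The constant $\Lambda$ is then taken large in terms of $\eta$ and $A$.

*Step 1: the best point arrives early.* If $\epsilon>0$, omit this step and put $H=\emptyset$. If $\epsilon=0$, let $(y^*,t^*)$ be the point of $\Pi$ in $C\times(\eta,t_1]$ with the largest value of $F$. The probability that it exists and satisfies $t^*\le t_0$ and $u(y^*)\le\ell/t_1$ is

$$\frac{t_0-\eta}{t_1-\eta}\Big(1-e^{-\ell(t_1-\eta)/t_1}\Big)\ge(1-\eta)^2\frac{t_0}{t_1}.$$

Condition on such a point and put $H=H(y^*)$. If $\Lambda\ge\ell/c_0$, then $H\subset K(a(t))\subset B(z,a(t)/2)$ for every $t$. So $y^*$ supplies the predecessor required by (S2) for every point $(y,t)$ with $t>t_0$ and $y\in K(a(t))$.

In both cases, the remaining points with times in $(\eta,t_1]$ form a Poisson process on $(\mathbb R^d\setminus H)\times(\eta,t_1]$, and $t_1\mu(H)\le\ell$.

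*Step 2: times up to $\max(t_0,t_2)$.* Consider the level $j=0$ and all levels $j\ge1$ with $2^j\Lambda\le\min(t_1,t_2)$. At level $j$, tile space by cubes of volume $2^{-j}\Lambda^{-1/2}$. For each such cube $\Delta\subset[-1,2]^d$, form the box

$$(\Delta\setminus H)\times(2^{j-1}\Lambda,2^j\Lambda].$$

These boxes are disjoint, and there are at most $3^{d+1}\sqrt\Lambda\,t_2$ of them. Each has measure at least $\sqrt\Lambda/2-\ell\ge\sqrt\Lambda/4$. For large $\Lambda$, they are all occupied with probability at least

$$\exp\big(-2\cdot3^{d+1}\sqrt\Lambda\,e^{-\sqrt\Lambda/4}\,t_2\big)\ge e^{-\eta(1+W)}.$$

Suppose that they are all occupied.

- If $y\in C$ and $\Lambda<t\le t_0$, then $U(y,a(t))\supset U(y,\rho+\eta)$ contains a cube of level $0$, by Lemma 4(iii). This case covers $(y^*,t^*)$ when $t^*>\Lambda$.
- If $y\in D(a(t))$ and $t_0<t\le\min(t_1,t_2)$, choose $j$ with $2^j\Lambda<t\le2^{j+1}\Lambda$. Then $a(t)^d\ge2^{-j-1}$, and $U(y,a(t))$ contains a cube of level $j$, by Lemma 4(ii).

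In either case the predecessor required by (S2) exists.

*Step 3: later times.* It remains to treat

$$\mathcal D=\{(y,t):\max(t_0,t_2)<t\le t_1,\ y\in D(a(t))\}.$$

We apply Lemma 6 on $([-1,2]^d\setminus H)\times(\eta,t_1]$, with

$$S(y,t)=(U(y,a(t))\setminus H)\times(\eta,t).$$

These sets satisfy

$$\mu(S(y,t))\ge tV(y,a(t))-\omega\eta-\ell\,1_{\{\|y-z\|<2a(t)\}}.\tag{8}$$

For $x\in\mathbb R^d$ let $\mathcal N(x)=\{(y,t)\in\mathcal D:\|y-x\|<2a(t)\}$. Since $a$ is non-increasing, $\Gamma(x,s)\subset\mathcal N(x)$ for every $(x,s)\in\mathcal D$.

Put $\phi(t)=\omega ta(t)^d$. From $\mu(D(a))\ge1/2$ and $tV(y,a(t))\le\phi(t)$ we get $\int_{t_0}^{t_1}e^{-\phi}dt\le2W$. Let $q=\kappa^d/2$. By (8), Lemma 4(ii) and Hölder's inequality,

$$\begin{aligned}\nu(\mathcal N(x))&\le2^de^{\omega+\ell}\int\phi\,e^{-2q\phi}\,\frac{dt}t\le c_1\int e^{-q\phi}\,\frac{dt}t\\&\le c_1(2W)^q\Big(\int_{t_2}^\infty t^{-1/(1-q)}dt\Big)^{1-q}\le c_2A^{-q}.\end{aligned}$$

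The integrals in the first line run over $\max(t_0,t_2)<t\le t_1$. The constants $c_1,c_2$ depend only on $\eta$, $\kappa$ and $d$. Choose $A$ so that $c_2A^{-q}\le\eta$.

The hypothesis of Lemma 6 then holds. Moreover, (8) gives

$$\nu(\mathcal D)\le e^{\omega\eta}W+\nu(\mathcal N(z))\le e^{\omega\eta}W+\eta.$$

So with probability at least $\exp(-W-O(\eta)(1+W))$, no point of $\mathcal D$ is exposed.

Finally, condition on the points later than $\max(t_0,t_2)$. The events of Steps 2 and 3 are both preserved by adding earlier points, and the event of Step 2 does not depend on the later ones. By the Harris inequality, their joint probability is at least the product of their probabilities. Together with Step 1 they imply (S2). Multiplying the bounds for (S1) and the three steps proves the lemma. ∎
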